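\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\DeclareMathOperator{\SNR}{SNR}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Signal-to-Noise Ratio of the Importance-Weighted Wasserstein Gradient: A Short Proof and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The importance-weighted evidence lower bound (IW-ELBO) tightens as the number $K$ of importance samples grows, but its standard gradient estimator loses signal.
Jiang, Matsubara and Tran showed that the Wasserstein gradient behaves differently: with $M$ replicates, its estimator has a signal-to-noise ratio (SNR) of $\Omega(\sqrt{MK})$, provided that the importance weight has finite moments of orders $4$ and $-12$.
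We give a short proof of this theorem.
Jensen's inequality bounds the signal, and the expectation of one pointwise inequality bounds the noise.
The proof requires only that the weight have finite variance, a condition which we show to be necessary.
The same argument covers the variational R\'enyi importance-weighted autoencoder bound, and a variant gives the limiting SNR of the Bures-Wasserstein gradient.
\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a posterior distribution by stochastic optimization, so its success depends on both the objective and the quality of the gradient estimates.
For the importance-weighted evidence lower bound (IW-ELBO) of \citet{Burda2016}, these two considerations conflict.
Increasing the number $K$ of importance samples tightens the bound.
However, \citet{Rainforth2018} found that the signal-to-noise ratio (SNR) of the usual gradient estimator, averaged over $M$ replicates, is only $O(\sqrt{M/K})$.
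The doubly-reparameterized estimator of \citet{Tucker2019} was designed to avoid this loss.

Recently, \citet{Jiang2026} approached the problem through optimal transport.
They derived the Wasserstein gradient of the IW-ELBO and its projection onto the Bures-Wasserstein (BW) space of Gaussian distributions.
Their main theorem states that the Wasserstein gradient estimator has an SNR of $\Omega(\sqrt{MK})$ when the importance weight $w$ satisfies $\E(w^4)<\infty$ and $\E(w^{-12})<\infty$.

Their proof expands the estimator by the mean value theorem, which produces a random slope.
It bounds the second and fourth moments of this slope through negative moments of $w$, and computes the second and fourth central moments of the average weight.
Two applications of the Cauchy-Schwarz inequality then control the mean and the variance.
This paper replaces the random slope by a deterministic one, which makes the slope estimates, the fourth moment and both Cauchy-Schwarz steps unnecessary.
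We obtain the following results.

\paragraph{Short Proof of the SNR Rate}
The estimator is a multiple of a bounded convex function of a sum of independent nonnegative variables.
Convexity bounds its mean from below.
Its squared deviation is at most a quadratic plus an exponential, and both have immediate expectations.
This proves the $\Omega(\sqrt{MK})$ rate under the single assumption $\E(w^2)<\infty$.

\paragraph{Sharpness of the Assumption}
A separate argument identifies the limit of $\SNR/\sqrt{MK}$ and shows that it is zero when $\E(w^2)=\infty$.

\paragraph{Extension to Related Gradients}
The proof carries over to the variational R\'enyi importance-weighted autoencoder (VR-IWAE) bound of \citet{Daudel2023}.
We also give a criterion for the BW gradient to have a non-vanishing SNR.

Our argument draws on the literature on inverse moments of sums of nonnegative variables.
Discarding the lower tail of the sum by an exponential inequality is an established technique there; see \citet{Wu2009} and the account in \citet{Sung2010}.
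Bounding an indicator by an exponential is the classical device of \citet{Chernoff1952}.
Within VI, the closest general result is Theorem~1 of \citet{Daudel2024}, on the asymptotic mean and variance of ratios of sample means.
For the inverse square of a sample mean, it gives the constants that appear in our Proposition~\ref{pro:sharp}, assuming a finite second moment and some finite negative moment.
A negative moment also appears in the asymptotic bias formula of \citet{Deligiannidis2024} for self-normalized importance sampling.
Theorem~\ref{the:main} needs none, because the weight at the evaluation point keeps the denominator away from zero.
Our proofs do not invoke the results of these papers.

Section~\ref{sec:prelim} defines the estimator, and Section~\ref{sec:main} states the results for the IW-ELBO.
Section~\ref{sec:vr} treats the VR-IWAE bound, and Section~\ref{sec:conclusion} concludes.
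The entire proof of the main theorem is in Appendix~\ref{apx:main} and uses no other result of this paper.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{Jiang2026}, which we now recall.

\paragraph{Setup and Notation}
Let $p(x,z)$ be a joint density of fixed data $x$ and a latent variable $z\in\R^d$, with $0<p(x)<\infty$.
Let $q$ be a variational density that is positive wherever $p(x,\cdot)$ is.
The importance weight is $w(z):=p(x,z)/q(z)$.
Throughout, $Z,z_1,z_2,\dots$ are independent draws from $q$, so that $\E(w(Z))=p(x)$.
We write $\partial_r$ for the derivative in the $r$-th coordinate, and assume that the derivatives appearing in each estimator exist.

For a real random variable $X$, set $\SNR(X):=|\E(X)|/\sqrt{\V(X)}$.
A constant has no noise, and we assign it $\SNR=\infty$.
The notation $a_{M,K}=\Omega(b_{M,K})$ means that $a_{M,K}\ge c\,b_{M,K}$ for all $M$ and all large $K$, with $c>0$ independent of $M$ and $K$.

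\subsection{Importance-Weighted ELBO and Its Wasserstein Gradient}

The IW-ELBO is the quantity $\E\big[\log\big(K^{-1}\sum_{i=1}^K w(z_i)\big)\big]$.
Its Wasserstein gradient with respect to the law of one sample, evaluated at a location $z$, is
\[
\E\left[\left(\frac{w(z)}{w(z)+\sum_{i=1}^{K-1}w(z_i)}\right)^2\right]\nabla\log w(z)
\]
\citep[Proposition~1]{Jiang2026}.
This formula serves only to motivate the object of study, which is the Monte Carlo estimator of its $r$-th coordinate:
\begin{equation}\label{eq:estimator}
g^r_{M,K}(z):=\frac1M\sum_{m=1}^M\left(\frac{w(z)}{w(z)+\sum_{i=1}^{K-1}w(z_{m,i})}\right)^2\partial_r\log w(z),
\qquad z_{m,i}\overset{i.i.d.}{\sim}q .
\end{equation}

\section{Signal-to-Noise Ratio of IW-ELBO Gradients}\label{sec:main}

We consider the Wasserstein gradient first and its BW projection second.
The proofs are collected in Appendix~\ref{apx:proofs}.

\subsection{Signal-to-Noise Ratio of Wasserstein Gradient}

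The following statement contains Theorem~1 of \citet{Jiang2026}, whose assumption $\E(w(Z)^4)<\infty$ implies ours.

\begin{theorem}\label{the:main}
Suppose that $\E(w(Z)^2)<\infty$.
For every coordinate $r$ and every $z$ with $w(z)>0$,
\[
\SNR\big(g^r_{M,K}(z)\big)=\Omega(\sqrt{MK}).
\]
\end{theorem}

The rate has a simple explanation.
Up to a constant factor, one replicate is the function $(1+s)^{-2}$ evaluated at a sum of size $K$ with fluctuations of size $\sqrt K$.
In that range the function has size $K^{-2}$ and slope of size $K^{-3}$, so the signal is of order $K^{-2}$ and the noise of order $K^{-5/2}$.
The slope is much steeper only when the sum is unusually small.
Inequality \eqref{eq:key} in the proof accounts for that case by one exponential term.

The assumption of Theorem~\ref{the:main} cannot be weakened.

\begin{proposition}[Exact Rate]\label{pro:sharp}
Suppose that $w(z)>0$, $\partial_r\log w(z)\ne0$ and $0<\V(w(Z))\le\infty$.
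Then
\[
\lim_{K\to\infty}\frac{\SNR\big(g^r_{M,K}(z)\big)}{\sqrt{MK}}=\frac{p(x)}{2\sqrt{\V(w(Z))}},
\]
where the right-hand side is zero if the variance is infinite.
\end{proposition}

\begin{remark}[Gaussian Example]
Let the posterior be $\mathcal N(0,1)$ and let $q=\mathcal N(0,\tau)$.
Then $\E(w(Z)^s)$ is finite exactly when $s\tau+1-s>0$.
Moments of orders $4$ and $-12$ therefore exist only for $3/4<\tau<13/12$.
By the two results above, the $\sqrt{MK}$ rate holds for every $\tau>1/2$, and fails at every $z\neq0$ when $\tau\le1/2$.
\end{remark}

\subsection{Signal-to-Noise Ratio of BW Gradient}

Now let $q$ be Gaussian, let $w$ be positive, and write $\ell:=\log w$.
The BW gradient is described by a vector $a_*$ and a matrix $S_*$, which are the $q$-averages of the Wasserstein gradient and of its Jacobian.
Any one of their entries is estimated by the average $g_{M,K}$ of $M$ independent copies of
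\[
g_{1,K}=R^2\big(u(Z)-R\,v(Z)\big),\qquad R:=\frac{w(Z)}{w(Z)+\sum_{k=1}^{K-1}w(z_k)} .
\]
For the $i$-th entry of $a_*$ we have $u=\partial_i\ell$ and $v=0$.
For the $(i,j)$-th entry of $S_*$ we have $u=\partial_i\partial_j\ell+2\,\partial_i\ell\,\partial_j\ell$ and $v=2\,\partial_i\ell\,\partial_j\ell$.

\begin{proposition}[BW Gradient]\label{pro:bw}
Suppose that $u(Z)$ is not almost surely zero, and that
\begin{itemize}
\item[(i)] $\E(w(Z)^{-4})<\infty$;
\item[(ii)] $\E\big[w(Z)^4\big(u(Z)^2+v(Z)^2\big)\big]<\infty$.
\end{itemize}
Then $\SNR(g_{M,K})/\sqrt M\to\SNR\big(w(Z)^2u(Z)\big)$ as $K\to\infty$.
In particular, $\SNR(g_{M,K})=\Omega(\sqrt M)$ if and only if $\E\big(w(Z)^2u(Z)\big)\ne0$.
\end{proposition}

\begin{remark}[The Non-Vanishing Condition]
For entries of $a_*$, this recovers Proposition~3 of \citet{Jiang2026}.
For entries of $S_*$, our assumption (ii) is not among those listed there, and their statement needs the non-vanishing condition as an added hypothesis.
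They assume that the two terms of $\E(w^2u)$ are separately nonzero, but the terms can cancel.

For example, take $q=\mathcal N(0,1)$ and $\ell(z)=-(z-5)^2/96$, so that $w\le1$ and $\E(w(Z)^{-16})<\infty$.
For $s>0$, the density proportional to $w^sq$ is $\mathcal N\big(5s/(48+s),\,48/(48+s)\big)$.
Under it, $\ell'$ has mean $5/(48+s)$, $\ell''$ equals $-1/48$, and $(\ell')^2$ has a finite positive mean.
Hence all of their hypotheses hold, as do ours.
At $s=2$, however, $(z-5)^2$ has mean $24$, so $u$ has mean $-1/48+2\cdot24/48^2=0$.
The SNR of the estimator of $S_*$ therefore tends to zero.
\end{remark}

\section{Extension to VR-IWAE}\label{sec:vr}

For $\alpha\in[0,1)$, the VR-IWAE bound is $(1-\alpha)^{-1}\E\big[\log\big(K^{-1}\sum_{i=1}^Kw(z_i)^{1-\alpha}\big)\big]$.
The estimator $g^r_{\alpha,M,K}(z)$ of its Wasserstein gradient averages $M$ independent copies of
\[
\big(\alpha R_\alpha+(1-\alpha)R_\alpha^2\big)\,\partial_r\log w(z),
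\qquad
R_\alpha:=\frac{w(z)^{1-\alpha}}{w(z)^{1-\alpha}+\sum_{i=1}^{K-1}w(z_i)^{1-\alpha}} .
\]
Theorem~2 of \citet{Jiang2026} gives the rate below under moments of orders $4(1-\alpha)$ and $-12(1-\alpha)$.
Again, one moment suffices.

\begin{theorem}\label{the:vr}
Fix $\alpha\in[0,1)$ and suppose that $\E(w(Z)^{2(1-\alpha)})<\infty$.
For every coordinate $r$ and every $z$ with $w(z)>0$,
\[
\SNR\big(g^r_{\alpha,M,K}(z)\big)=\Omega(\sqrt{MK}).
\]
\end{theorem}

Since $\E(w(Z))$ is finite, the assumption holds automatically when $\alpha\ge1/2$.

\section{Conclusion}\label{sec:conclusion}

The $\Omega(\sqrt{MK})$ rate for the Wasserstein gradient of the IW-ELBO follows from Jensen's inequality and one pointwise bound.
For an estimator that is not identically zero, the rate holds exactly when the importance weight has finite variance.
These results concern a fixed variational distribution.
A convergence analysis of the associated algorithms would also need control of the constants along the optimization path, which we have not addressed.

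\clearpage
\appendix

\begin{center}
\LARGE\textbf{Appendix}
\end{center}

Appendix~\ref{apx:main} proves the main theorem.
The remaining subsections prove the supplementary results.

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Theorem \ref{the:main}}\label{apx:main}

\begin{proof}
We may assume $\partial_r\log w(z)\ne0$, since otherwise the estimator is identically zero.
Set
\[
n:=K-1,\qquad W_i:=\frac{w(z_i)}{w(z)},\qquad S:=\sum_{i=1}^nW_i,\qquad f(s):=\frac1{(1+s)^2}.
\]
The $W_i$ are i.i.d.\ and nonnegative, with mean $\mu>0$ and variance $\sigma^2<\infty$.
The estimator \eqref{eq:estimator} is a nonzero multiple of an average of $M$ independent copies of $f(S)$, so its SNR is $\sqrt M\,\SNR(f(S))$.

As $f$ is convex, Jensen's inequality gives
\begin{equation}\label{eq:signal}
\E(f(S))\ge(1+n\mu)^{-2}.
\end{equation}
Since $\E(e^{-W_1})<1$, we can fix $\delta\in(0,\mu)$ so small that $\E(e^{-W_1})\le e^{-2\delta}$.
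For every $s\ge0$,
\begin{equation}\label{eq:key}
\big(f(s)-f(n\mu)\big)^2\le\frac{4(s-n\mu)^2}{(n\delta)^6}+e^{n\delta-s}.
\end{equation}
Indeed, if $s\ge n\delta$, the first term suffices because $|f'|\le2(n\delta)^{-3}$ on $[n\delta,\infty)$.
If $s<n\delta$, the second term suffices because $0<f\le1$.
Put $s=S$ and take expectations.
By independence, $\E[(S-n\mu)^2]=n\sigma^2$ and $\E(e^{-S})\le e^{-2n\delta}$, so
\begin{equation}\label{eq:noise}
\V(f(S))\le\E\big[\big(f(S)-f(n\mu)\big)^2\big]\le\frac{4\sigma^2}{\delta^6n^5}+e^{-n\delta}=O(n^{-5}).
\end{equation}
By \eqref{eq:signal} and \eqref{eq:noise}, $\SNR(f(S))=\Omega(n^{-2}\cdot n^{5/2})=\Omega(\sqrt K)$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:sharp}}

\begin{proof}
Keep the notation above, now allowing $\sigma^2=\infty$.
Since $\mu/\sigma=p(x)/\sqrt{\V(w(Z))}$, it is enough to show that
\begin{equation}\label{eq:limits}
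n^2\,\E(f(S))\to\mu^{-2}\qquad\text{and}\qquad n^5\,\V(f(S))\to4\sigma^2\mu^{-6}.
\end{equation}

Fix $b\in(0,\mu)$.
The function $t\mapsto\E(e^{t(b-W_1)})$ equals $1$ at $t=0$, where its right derivative is $b-\mu<0$.
It therefore takes a value $\rho<1$ at some $t>0$.
The two cases used for \eqref{eq:key} show that, for all $s\ge0$,
\[
f(s)\le\frac1{(nb)^2}+e^{t(nb-s)},\qquad
\big(f(s)-f(n\mu)\big)^2\le\frac{4(s-n\mu)^2}{(nb)^6}+e^{t(nb-s)}.
\]
At $s=S$ the exponential term has expectation $\rho^n$.
Letting $n\to\infty$ and then $b\uparrow\mu$, we obtain $\limsup n^2\E(f(S))\le\mu^{-2}$ and $\limsup n^5\V(f(S))\le4\sigma^2\mu^{-6}$.
Together with \eqref{eq:signal}, this proves the first limit in \eqref{eq:limits}.

To bound the variance from below, we use the projection argument of \citet{Hajek1968}.
Define
\[
h(y):=\E\big(f(y+W_2+\dots+W_n)\big),\qquad H:=\sum_{i=1}^nh(W_i).
\]
Since $h(W_i)=\E(f(S)\mid W_i)$, both $\operatorname{Cov}(f(S),H)$ and $\V(H)$ equal $n\V(h(W_1))$.
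Expanding $\V(f(S)-H)\ge0$ gives
\[
\V(f(S))\ge n\,\V(h(W_1))=\frac n2\,\E\big[\big(h(W_1)-h(W_2)\big)^2\big].
\]
The function $-f'(s)=2(1+s)^{-3}$ is decreasing and convex.
Hence, for $0\le y\le y'$,
\[
h(y)-h(y')\ge(y'-y)\,\E\big(-f'(y'+W_2+\dots+W_n)\big)\ge\frac{2(y'-y)}{(1+y'+n\mu)^3}.
\]
Combining the last two displays and applying monotone convergence,
\[
n^5\,\V(f(S))\ge2\,\E\left[\frac{(W_1-W_2)^2}{\big(\mu+(1+\max\{W_1,W_2\})/n\big)^6}\right]
\longrightarrow\frac{2\,\E[(W_1-W_2)^2]}{\mu^6}=\frac{4\sigma^2}{\mu^6}.
\]
This holds whether or not $\sigma^2$ is finite, and proves the second limit in \eqref{eq:limits}.
\end{proof}

\subsection{Proof of Proposition \ref{pro:bw}}

\begin{proof}
Let $n:=K-1$.
We show that $n^2g_{1,K}$ converges in $L^2$ to $G:=w(Z)^2u(Z)/p(x)^2$.
Its mean and variance then converge to those of $G$, which are not both zero, and the claim follows from $\SNR(g_{M,K})=\sqrt M\,\SNR(n^2g_{1,K})$.

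Set $T:=\sum_{k=1}^nw(z_k)$ and $D:=w(Z)^2(|u(Z)|+|v(Z)|)$.
Then $|g_{1,K}|\le D/T^2$, and $\E(D^2)<\infty$ by (ii).
Fix $\delta\in(0,p(x))$ with $\E(e^{-w(Z)})\le e^{-2\delta}$.
By the strong law of large numbers, $T/n\to p(x)$, so $n^2g_{1,K}\mathbf 1\{T\ge n\delta\}\to G$ almost surely.
This sequence is dominated by $D/\delta^2$, so it also converges in $L^2$.

On the event $\{T<n\delta\}$, use $T\ge w(z_1)$ and $1\le\exp\big(n\delta-\sum_{k=2}^nw(z_k)\big)$.
By independence and (i),
\[
\E\big(n^4g_{1,K}^2\mathbf 1\{T<n\delta\}\big)\le n^4\,\E(D^2)\,\E\big(w(z_1)^{-4}\big)\,e^{n\delta-2(n-1)\delta}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{the:vr}}

\begin{proof}
The case $\alpha=0$ is Theorem~\ref{the:main}, so let $\alpha>0$.
As before, we may assume $\partial_r\log w(z)\ne0$.
Set
\[
W_i:=\Big(\frac{w(z_i)}{w(z)}\Big)^{1-\alpha},\qquad f(s):=\frac{\alpha}{1+s}+\frac{1-\alpha}{(1+s)^2},
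\]
and define $n$, $S$, $\mu$, $\sigma^2$ and $\delta$ from these variables as in Appendix~\ref{apx:main}.
The assumption gives $\sigma^2<\infty$, and the SNR of the estimator is $\sqrt M\,\SNR(f(S))$.

The function $f$ is convex, so $\E(f(S))\ge f(n\mu)\ge\alpha/(1+n\mu)$.
Moreover, $0<f\le1$ and $|f'(s)|\le2s^{-2}$, so \eqref{eq:key} holds with $(n\delta)^4$ in place of $(n\delta)^6$.
Taking expectations yields $\V(f(S))\le4\sigma^2\delta^{-4}n^{-3}+e^{-n\delta}$.
Hence $\SNR(f(S))=\Omega(n^{-1}\cdot n^{3/2})=\Omega(\sqrt K)$.
\end{proof}

\end{document}
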